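# On Sharp Conditions for Identifying Discrete Latent Causal Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a nonparametric measurement model with binary latent variables is identifiable at every nondegenerate parameter value, against alternatives with arbitrary graphs. Lee and Gu (2025) gave a sufficient condition based on two triangular blocks and a third block that measures every latent variable, and left a gap to their necessary conditions. We prove identifiability under a weaker *double isolation* condition, which needs neither triangular blocks nor pure children. For double triangular graphs it reduces to a counting rule: any $r$ latent variables have at least $2r+1$ children. We also prove a new necessary condition, and close the gap in two settings. For double triangular graphs with one pure child per latent variable, the counting rule is necessary and sufficient. For random graphs of bounded in-degree, with high probability identifiability begins exactly when every latent variable has three children. Finally, we prove the extension to categorical latent variables that Lee and Gu conjectured.

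## 1 Introduction

Many causal questions concern discrete variables that are only measured indirectly, such as the skills of a student or the diseases of a patient. Causal relations among these variables can be learned only if the distribution of the measurements determines the latent model. Whether it does depends on the bipartite graph $\Gamma$ from the $K$ latent variables to the $J$ observed ones, and this graph is usually unknown too.

Classical answers require two or three *pure children* (children with no other parent) per latent variable. Lee and Gu (2025) weakened this considerably. Their main theorem identifies a nonparametric model with binary latent variables when

1. the $J\times K$ adjacency matrix $\Gamma$ contains two disjoint $K\times K$ triangular blocks;
2. every latent variable has a child outside these blocks;
3. no latent variable has all its children among those of another (the *subset condition*).

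They also showed that the subset condition and three children per latent variable are necessary, and left the gap open.

The gap contains simple graphs. Write each observed variable as its list of parents, and consider

$$
\begin{aligned}
\Gamma^{\rm chain}&:\quad 1,\ 1,\ 12,\ 2,\ 23,\ 3,\ 3 &&(K=3),\\
\Gamma^{\rm cycle}&:\quad 1,\ 2,\ 3,\ 12,\ 23,\ 13 &&(K=3),\\
\Gamma^{\rm pairs}&:\quad \text{all fifteen pairs} &&(K=6).
\end{aligned}
$$

All three meet the known necessary conditions, and none meets the sufficient ones. Our results show that the first and third guarantee identifiability and the second does not.

**Organization and main contributions.** Section 2 defines the model, and Section 3 presents the following results.

(a) *A weaker sufficient condition.* Theorem 1 replaces conditions 1 and 2 by double isolation. It covers graphs with $J=2K+3$ and no pure child at all. Under condition 1, it replaces condition 2 by a counting rule (Corollary 1).

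(b) *A new necessary condition.* Theorem 2 bounds from below the number of children of every set of latent variables.

(c) *Exact conditions.* With one pure child per latent variable, the counting rule characterizes identifiability for double triangular graphs. It also does so for in-degree at most three, provided no three rows have the same three parents (Theorem 3). For almost all graphs of bounded in-degree, three children per latent variable are necessary and sufficient (Theorem 4).

(d) *Categorical latent variables.* Theorem 5 identifies latent variables with unknown numbers of categories, even from binary responses.

Section 4 states what remains open. Complete proofs are in the appendix.

### 1.1 Other related works

**Generic identifiability.** Allman et al. (2009), Gu and Xu (2021) and Zhang et al. (2026) obtain identifiability without pure children outside a null set of parameters. We allow no exceptional set.

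**Structured response models.** Xu (2017) and Culpepper (2023) give strict identifiability conditions for restricted latent class models with binary responses. Lin and Xu (2026) characterize identifiability of the graph in Boolean factor models without pure children. There a response depends on its parents through one Boolean output, whereas our responses distinguish all parent configurations.

**Counting rules.** Our counting rule is known in linear factor analysis as the 3-5-7-9 rule (Anderson and Rubin, 1956; Sato, 1992), where it yields generic identification of the noise variances (Hosszejni and Frühwirth-Schnatter, 2022).

Appendix A discusses the closest works and the origins of our techniques.

## 2 Background

### 2.1 Model setup and assumptions

Let $H\in\{0,1\}^K$ be latent and $X=(X_1,\dots,X_J)$ be observed. Each $X_j$ takes values in an arbitrary measurable space $\mathcal X_j$ with a nontrivial $\sigma$-algebra. The matrix $\Gamma=(\gamma_{jk})\in\{0,1\}^{J\times K}$ records the edges $H_k\to X_j$, and $A_j=\{k:\gamma_{jk}=1\}$ is the parent set of $X_j$. Write $\pi_h=\mathbb P(H=h)$, and let $\mathbb P_{j,h}$ be the law of $X_j$ given $H=h$.

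**Assumption 1 (Measurement model).** The law $\pi$ is Markov to a DAG $\Lambda$ on the latent variables. The $X_j$ are independent given $H$, and $\mathbb P_{j,h}$ depends on $h$ only through $h_{A_j}$. Thus

$$
\mathbb P(X)=\sum_{h}\pi_h\,\mathbb P_h,\qquad \mathbb P_h=\bigotimes_{j=1}^J\mathbb P_{j,h}. \tag{1}
$$

**Assumption 2 (Nondegeneracy).** (a) Every $\pi_h$ is positive. (b) If $h_{A_j}\ne h'_{A_j}$, then $\mathbb P_{j,h}\neq\mathbb P_{j,h'}$. (c) $\Gamma$ has no zero column.

**Definition 1 (BLCM).** A *binary latent causal model* is a model satisfying Assumptions 1 and 2.

This is the class of Lee and Gu (2025) without their faithfulness assumption, which is needed only to pass from $\pi$ to $\Lambda$. Our sufficiency results therefore hold in their class as well. Remark 2 explains the effect on necessity.

### 2.2 Objective: Identifiability

Two BLCMs are *equivalent* if they have the same $K$ and their components $(\Gamma,\pi,\{\mathbb P_{j,h}\})$ agree after permuting the latent variables and exchanging the values $0$ and $1$ of some of them.

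**Definition 2 (Identifiability).** A BLCM with $K$ latent variables is *identifiable* if every BLCM with $\tilde K\le K$ latent variables and the same $\mathbb P(X)$ is equivalent to it. A matrix $\Gamma$ is *identifying* if it has no zero column and every BLCM with graph $\Gamma$ is identifiable.

The alternative model may have any graph. If two equivalent models are both faithful, their latent DAGs encode the same conditional independences after relabeling. So under faithfulness, identifiability also determines the Markov equivalence class of $\Lambda$.

### 2.3 Notations

Let $[K]=\{1,\dots,K\}$. We identify observed variables with rows of $\Gamma$. For $U\subseteq[K]$, let $\mathrm{ch}(U)=\{j:A_j\cap U\ne\emptyset\}$. The subset condition says that $\mathrm{ch}(k)\not\subseteq\mathrm{ch}(l)$ for all $k\ne l$. A *subcube with free set* $U$ is a subset of $\{0,1\}^K$ obtained by fixing the coordinates outside $U$.

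Rows $t(1),\dots,t(K)$ form a *triangular block* if the latent variables can be ordered so that $k$ is the last element of $A_{t(k)}$ for every $k$. We call $t(k)$ the *pivot* of $k$. The matrix $\Gamma$ is *double triangular* if it has two disjoint triangular blocks, possibly with different orders.

## 3 Main Identifiability Results

### 3.1 Sufficient Condition

We begin by generalizing triangular blocks.

**Definition 3 (Isolation).** A set $S$ of rows *isolates* a nonempty $U\subseteq[K]$ if each $j\in S$ can be given a nonempty *mark* $D_j\subseteq A_j\cap U$ so that

$$
\text{for every nonempty }\Delta\subseteq U,\text{ some }j\in S\text{ has }A_j\cap\Delta=D_j .
$$

Such a row *detects* $\Delta$. We call $\Gamma$ *doubly isolating* if every nonempty $U\subseteq[K]$ has two disjoint isolating sets and a *spare* child that belongs to neither.

In logical terms, each row forbids one assignment of its parents in $U$, and the resulting formula has exactly one solution. Triangular blocks are a special case. The pivots of the members of $U$, with marks $D_{t(k)}=\{k\}$, isolate $U$, because $\Delta$ is detected by the pivot of its first element.

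The following observation is often enough to verify the condition.

> $(\ast)$ If disjoint sets $S_1,S_2$ isolate $[K]$, then each $\{j\in S_a:D_j\subseteq U\}$ isolates $U$. Hence $\Gamma$ is doubly isolating if every nonempty $U$ has a child that lies outside $S_1\cup S_2$ or whose mark is not contained in $U$.

**Theorem 1 (Identifiability of model components).** *Consider a BLCM whose graph $\Gamma$ is doubly isolating.*

*(a) Up to order, (1) is the only representation of $\mathbb P(X)$ as a mixture of at most $2^K$ product distributions.*

*(b) Every BLCM with $\tilde K\le K$ and the same $\mathbb P(X)$ has $\tilde K=K$, and $\tilde\Gamma=\Gamma$ up to a column permutation.*

*(c) The model is identifiable if and only if $\Gamma$ satisfies the subset condition.*

The proof rests on an explicit dual basis for the mixture components.

**Lemma 1.** *Let $S$ isolate $U$, and let $F$ be a subcube with free set $U$. For each $h\in F$ there is a bounded function $f_h$ of $X_S$ such that $\mathbb E[f_h\mid H=h']=\mathbf 1\{h'=h\}$ for all $h'\in F$.*

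*Proof sketch of Theorem 1.* The two isolating sets diagonalize the mixture, and the conditional laws of a spare child $X_j$ appear as eigenvalues. These eigenvalues are usually repeated, so they do not identify single components. They do identify the sub-mixture belonging to each value of $H_{A_j}$. Within a sub-mixture the variables $H_{A_j}$ are constant, so the rows that were used to isolate them become available as spare children. We repeat until each sub-mixture has one component. Equalities among the conditional laws then reveal the graph and the coordinates. ∎

An isolating set for $U$ has at least $|U|$ rows, since it must detect every singleton. Double isolation therefore implies the *counting rule*

$$
|\mathrm{ch}(U)|\ \ge\ 2|U|+1\qquad\text{for every nonempty }U\subseteq[K]. \tag{2}
$$

Conversely, if $\Gamma$ is double triangular, the $2|U|$ pivots of $U$ form two isolating sets, and (2) supplies a spare child. This proves the following.

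**Corollary 1.** *A double triangular matrix is doubly isolating if and only if it satisfies (2). In that case all conclusions of Theorem 1 hold.*

**Remark 1 (Verifying the counting rule).** Given the two blocks, (2) is a reachability test. Start with all parents of rows outside the blocks. Whenever $k$ has been reached, add all parents of its two pivots. Then (2) holds exactly when every latent variable is reached.

Indeed, $U$ violates (2) exactly when all its children are pivots of its own members. The set of unreached variables has this property, and no member of a set with this property is ever reached. Condition 2 of Lee and Gu requires every latent variable to be reached before the first step.

**Example 1 (Chains).** Give each of $K\ge 2$ latent variables a pure child, give each consecutive pair a common child, and give $H_1$ and $H_K$ a second pure child. For $K=3$ this is $\Gamma^{\rm chain}$. The graph has $J=2K+1$ and is identifying (Example 4 in Appendix B). With at most two parents per row, conditions 1 and 2 force $J\ge 5K/2$.

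**Example 2 (No pure children).** Take a simple graph on $[K]$, $K\ge6$, made of two edge-disjoint Hamiltonian cycles and three further edges. Let each edge be a row, so that $J=2K+3$. For $K=6$ this is $\Gamma^{\rm pairs}$.

Orient each cycle and mark each arc by its head. Every nonempty $\Delta\ne[K]$ is detected by an arc entering it. Add one further edge to each cycle, marked by both endpoints, to detect $[K]$. The third further edge is spare for $U=[K]$, and an arc leaving $U$ is spare for any other $U$. Two latent variables share at most one child, so the subset condition holds. By $(\ast)$ and Theorem 1, the graph is identifying.

### 3.2 Necessary Condition

Let $\alpha(U)$ be the largest number of children of $U$ such that no two of them have a common parent in $U$.

**Theorem 2 (Children of latent sets).** *If $\Gamma$ is identifying, then*

$$
|\mathrm{ch}(U)|\ \ge\ |U|+\alpha(U)+1\qquad\text{for every nonempty }U\subseteq[K]. \tag{3}
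$$

*This remains true if $K$ is known. In particular, when every latent variable has a pure child, the counting rule (2) is necessary.*

For $|U|=1$, inequality (3) asks for three children, as in Theorem 3 of Lee and Gu (2025). For larger sets, our counterexample embeds a restricted Boltzmann machine in the model. Either of its two layers makes the observations conditionally independent, so either can serve as the latent vector.

**Remark 2 (Scope of necessity).** Theorem 2 exhibits a non-identifiable parameter for each graph violating (3). It does not say that all parameters are non-identifiable. The latent laws we construct need not be faithful to a DAG, so our necessity statements concern the class in Definition 1. Imposing faithfulness cannot give stable recovery near these counterexamples. They have binary responses, and faithful parameters are dense (Meek, 1995), so both models are limits of faithful models with complete latent DAGs.

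### 3.3 Necessary and Sufficient Conditions

We now give two settings in which the preceding results meet.

**Theorem 3 (One pure child per latent variable).** *Suppose that every latent variable has a pure child, and that at least one of the following holds:*

*(a) $\Gamma$ is double triangular;*

*(b) every row has at most three parents, and no three rows have three parents in common.*

*Then $\Gamma$ is identifying if and only if it satisfies the counting rule (2).*

Case (b) assumes no triangular structure. We derive that structure from (2) by a coloring argument.

**Example 3 (At most two parents).** Suppose every latent variable has a pure child and at least three children, and every row has at most two parents. Set aside one pure child per latent variable. By double counting, any $U$ has at least $|U|$ remaining children. Equality holds exactly when each member of $U$ has two remaining children, each with two parents in $U$.

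Thus $\Gamma$ fails to be identifying exactly when one of its connected components is a cycle with one pure child attached to each latent variable. The graph $\Gamma^{\rm cycle}$ is of this form. Adding any nonzero row to it makes it identifying.

The second setting needs no pure children. Fix $d\ge1$ and draw rows $A_1,A_2,\dots$ independently. For each row, draw its size from a given distribution on $[d]$, which may depend on $K$, and then draw a uniform subset of $[K]$ of that size. Let $\Gamma^{(J)}$ consist of the first $J$ rows. Let $\tau$ be the first $J$ at which every latent variable has at least three children.

**Theorem 4 (Three children suffice for almost all graphs).** *With probability tending to one as $K\to\infty$, the following holds for all $J$ simultaneously: $\Gamma^{(J)}$ is identifying if and only if $J\ge\tau$.*

Only the graph is random here. The parameters may be chosen adversarially after the graph is drawn. If every row has at least two parents, $\Gamma^{(J)}$ is never double triangular, yet it becomes identifying at the earliest time that the necessary condition allows.

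### 3.4 Categorical Latent Variables

Now let $H_k$ take $m_k\ge2$ values, and read Assumptions 1 and 2 on $\prod_k[m_k]$. A *triangular system* is a family of disjoint row sets $T(1),\dots,T(K)$ such that, in some order of the latent variables, $k$ is the last parent of every row in $T(k)$. For each $k$ we require one of the following:

- (i) $|T(k)|=m_k-1$;
- (ii) $T(k)=\{j\}$, and for each fixed value of the other parents of $X_j$, the $m_k$ conditional laws of $X_j$ are linearly independent.

**Theorem 5.** *Suppose that $\Gamma$ satisfies the subset condition, and that there are two triangular systems $T_1,T_2$ with no row in common such that*

$$
|\mathrm{ch}(U)|>\sum_{k\in U}\big(|T_1(k)|+|T_2(k)|\big)\qquad\text{for every nonempty }U\subseteq[K].
$$

*Consider any alternative satisfying Assumptions 1 and 2 that has the same $\mathbb P(X)$, at most $\prod_k m_k$ latent configurations, and no two identical columns. Then it equals the true model up to relabeling the latent variables and their categories.*

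Lee and Gu (2025, Section 5) conjectured that their conditions extend to categorical latent variables when the conditional probability tables have full rank. Option (ii) proves this, with a weaker rank requirement on only $2K$ rows. Option (i) needs no rank assumption and allows binary responses. Identical columns must be excluded because a variable with four categories can always be split into two binary ones.

## 4 Discussion

We have not characterized all identifying graphs. For instance, the graph with $K=5$ and one row for each pair satisfies (3) but violates (2), and our theorems do not decide it. We do not know whether the counting rule is necessary without pure children, or whether it is necessary within the faithful class. We also have no efficient test for double isolation in general, although Remark 1 gives one when two triangular blocks are known. Finally, the recursion behind Theorem 1 suggests an estimator, whose finite-sample behavior remains to be studied.

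# Appendix

Appendix A compares related works, and Appendix B gives further examples. Appendix C proves the theorems, and Appendix D proves the lemmas.

## A Detailed literature review

**Comparison to Lee and Gu (2025).** Their proof applies Kruskal's theorem once, to a fixed partition of the rows into three groups. The third group must then separate all latent configurations, which is the source of condition 2. We choose new groups on each subcube, so one row can isolate at one stage and be spare at another. By $(\ast)$, conditions 1 and 2 imply double isolation, so our Theorem 1 contains their Theorem 2. The necessity of the subset condition in Theorem 1(c) is their Theorem 4.

**Comparison to Zhang et al. (2026).** They replace triangular blocks by blocks with unit diagonal, keep a third block that covers all latent variables, and allow ordered categorical latent variables. The conclusion under that design is generic, and assumes known parametric response families. Example 6 shows that unit diagonals do not suffice for Definition 2.

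**Origins of the techniques.** Shifting responses to annihilate mixture components is a device of Xu (2017). Gordon and Schulman (2021) give a different combinatorial condition for linear independence of the components. Lemma 2 below is the classical simultaneous diagonalization argument (Harshman, 1970) with repeated eigenvalues. Splitting a tensor decomposition into smaller ones also underlies Lovitz and Petrov (2021) and Evert et al. (2022). Our recovery of the graph by counting components adapts Kivva et al. (2021), and our recovery of the coordinates is the cluster-merging argument of Lee and Gu (2025).

## B Examples

**Example 4 (Forests).** If the undirected bipartite graph $\Gamma$ has no cycle, it is identifying if and only if every latent variable has at least three children.

Necessity follows from Theorem 2. For sufficiency, root each tree. Every latent variable has two neighbors farther from the root, and we take these as its pivots. Ordering the latent variables by decreasing depth gives two triangular blocks. The subforest on $U\cup\mathrm{ch}(U)$ has at least $3|U|$ edges and at most $|U|+|\mathrm{ch}(U)|-1$, which gives (2). Two latent variables share at most one child, so the subset condition holds, and Corollary 1 applies.

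**Example 5 (Complete graphs).** Let every row have all $K$ parents. Then $2^K-1$ rows, marked by the distinct nonempty subsets of $[K]$, isolate $[K]$. Theorem 1(a) thus applies when $J\ge2^{K+1}-1$. This is the known sharp threshold for mixtures with $2^K$ separated components (Tahmasebi et al., 2018).

**Example 6 (The counting rule alone is insufficient).** Let $K=6$, and take three rows with parent set $[6]\setminus\{k\}$ for each $k$. This matrix satisfies (2) and the subset condition, and its rows can be arranged into three blocks with unit diagonal.

Give the $32$ even-weight vectors $c\in\{0,1\}^6$ distinct numbers $t_c\in(0,1)$. Set $\mathbb P_{j,h}=\mathrm{Ber}(t_c)$, where $c$ is the unique even-weight vector agreeing with $h$ on $A_j$. Then Assumption 2(b) holds. The $32$ laws $\mathbb P_c=\mathrm{Ber}(t_c)^{\otimes18}$ are exchangeable, so they span a space of dimension at most $19$. The coefficients of any linear dependence among them sum to zero. Perturbing $\pi$ along such a dependence gives infinitely many BLCMs with the same $\mathbb P(X)$, whereas only finitely many are equivalent to a given one.

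## C Proof of main results

### C.1 Proof of Theorem 1

For a product distribution $P$, write $P^{j}$ for its $j$th marginal and $Pf$ for $\int f\,dP$.

**Lemma 2 (Splitting).** *Suppose that*

$$
\sum_{i=1}^n\pi_iP_i=\sum_{\ell=1}^Lw_\ell Q_\ell,\qquad L\le n, \tag{4}
$$

*where all weights are positive and all $P_i,Q_\ell$ are product distributions. Let $S_1,S_2,\{j\}$ be disjoint. Suppose there are bounded functions $f_i(X_{S_1})$ and $g_i(X_{S_2})$ with $P_{i'}f_i=P_{i'}g_i=\mathbf 1\{i=i'\}$. For a distribution $\mu$ on $\mathcal X_j$, let $I_\mu=\{i:P_i^j=\mu\}$ and $L_\mu=\{\ell:Q_\ell^j=\mu\}$. Then, for every $\mu$,*

$$
|I_\mu|=|L_\mu|\qquad\text{and}\qquad\sum_{i\in I_\mu}\pi_iP_i=\sum_{\ell\in L_\mu}w_\ell Q_\ell .
$$

*Step 1: Identify the mixture.* We prove the following claim by induction on $|U|$. If $F$ is a subcube with free set $U$, then $\sum_{h\in F}\pi_h\mathbb P_h$ has, up to order, only one representation as a positive combination of at most $|F|$ product distributions.

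For $U=\emptyset$ there is one term, and its weight is the total mass. For $U\neq\emptyset$, take disjoint isolating sets $S_1,S_2$ and a spare child $j$ of $U$. By Lemma 1, Lemma 2 applies to any competing representation. By Assumption 2(b), the nonempty sets $I_\mu$ are subcubes with free set $U\setminus A_j$, which is a proper subset of $U$. Lemma 2 divides the competing terms into groups, each of which represents the sum over one such subcube $I_\mu$ with $|I_\mu|$ terms. The induction hypothesis identifies each group. Taking $U=[K]$ proves (a).

*Step 2: Identify $K$ and $\Gamma$.* Consider an alternative BLCM with $\tilde K\le K$ and the same $\mathbb P(X)$. By (a), $\tilde K=K$, and there is a bijection $\sigma$ of $\{0,1\}^K$ with

$$
\tilde\pi_{\sigma(h)}=\pi_h,\qquad \tilde{\mathbb P}_{j,\sigma(h)}=\mathbb P_{j,h}\quad\text{for all }j,h .
$$

For nonempty $T\subseteq[J]$, let $B_T=\bigcap_{j\in T}A_j$. Define a graph on $\{0,1\}^K$ by joining $h$ and $h'$ when $\mathbb P_{j,h}=\mathbb P_{j,h'}$ for some $j\in T$. Joined configurations agree on $B_T$, by Assumption 2(b). Configurations that differ in a single coordinate outside $B_T$ are joined. Hence the connected components are the $2^{|B_T|}$ level sets of $h\mapsto h_{B_T}$.

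The same holds in the alternative model, and $\sigma$ is an isomorphism between the two graphs. Therefore $|B_T|=|\tilde B_T|$. Let $n_C$ be the number of columns of $\Gamma$ with support $C$, so that $|B_T|=\sum_{C\supseteq T}n_C$. Downward induction on $C$ gives $n_C=\tilde n_C$ for all nonempty $C$. This proves (b).

*Step 3: Identify the coordinates.* Relabel the alternative so that $\tilde\Gamma=\Gamma$. Under the subset condition, $T=\mathrm{ch}(k)$ has $B_T=\{k\}$. By Step 2, $\sigma$ permutes the two level sets of $h_k$. This holds for every $k$, so $\sigma$ only flips coordinates and the models are equivalent.

Conversely, suppose $\mathrm{ch}(l)\subseteq\mathrm{ch}(k)$ with $k\ne l$. Replacing $H_l$ by $H_l+H_k \bmod 2$ gives a BLCM with the same $\Gamma$ and $\mathbb P(X)$, where we take a complete latent DAG. The laws $\mathbb P_h$ are pairwise distinct by Assumption 2, so this recoding is the only bijection matching the components of the two models. It is not a composition of coordinate permutations and flips, so the models are not equivalent. ∎

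### C.2 Proof of Theorem 2

Suppose $\Gamma$ has no zero column and $U$ violates (3). We construct two inequivalent BLCMs with $K$ latent variables and the same $\mathbb P(X)$, one of which has graph $\Gamma$. It suffices to use binary responses, since each $\mathcal X_j$ contains two points separated by a measurable set.

*Step 1: Partition the children.* We arrange that $\mathrm{ch}(U)=I\sqcup R$, where $|R|=|U|$ and no two rows of $I$ have a common parent in $U$.

If $|\mathrm{ch}(U)|\ge|U|$, this is possible because $|\mathrm{ch}(U)|-|U|\le\alpha(U)$. Otherwise, replace $U$ by a minimal nonempty subset with $|\mathrm{ch}(U)|\le|U|$. Equality then holds. For $|U|=1$ this is because there is no zero column. For $|U|>1$, minimality gives $|\mathrm{ch}(U)|\ge|\mathrm{ch}(U\setminus\{k\})|\ge|U|$ for any $k\in U$. We then take $I=\emptyset$.

Write $U_j=A_j\cap U$.

*Step 2: Build two latent layers.* Put $w_{jk}=2^{j+k}\gamma_{jk}$. Let $(H_U,Z)\in\{0,1\}^U\times\{0,1\}^R$ have law proportional to $\exp\big(\sum_{j\in R,\,k\in U}w_{jk}z_jh_k\big)$, and let $\varphi(x)=1/(1+e^{-x})$. Given $H_U=h$, the $Z_j$ are independent with means $\varphi(\sum_{k\in U}w_{jk}h_k)$. Given $Z=z$, the $H_k$ with $k\in U$ are independent with means $q_k(z)=\varphi(\sum_{j\in R}w_{jk}z_j)$.

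Choose positive numbers $b_k$, $k\in U$, with sum less than one. Using independent auxiliary randomness, define

$$
Y_j=Z_j\ \ (j\in R),\qquad Y_i\sim\mathrm{Ber}\Big(\sum_{k\in U_i}b_kH_k\Big)\ \ (i\in I),\qquad Y_j=0\ \ (j\notin\mathrm{ch}(U)).
$$

The $Y_j$ are independent given $H_U$. They are also independent given $Z$, because those in $R$ are then constant and the sets $U_i$, $i\in I$, are disjoint.

For $j\in R$, the mean $\mathbb E[Y_j\mid H_U=h]$ is an injective function of $h_{U_j}$, since distinct powers of two have distinct subset sums. Also $\mathbb E[Y_j\mid Z=z]=z_j$.

For $i\in I$, let $R_i=\{j\in R:U_j\cap U_i\ne\emptyset\}$. By the same property of the weights, the vector $(q_k(z))_{k\in U_i}$ is an injective function of $z_{R_i}$. We choose $b$ outside finitely many hyperplanes so that, for every $i\in I$,

$$
\mathbb E[Y_i\mid H_U=h]=\sum_{k\in U_i}b_kh_k\quad\text{and}\quad \mathbb E[Y_i\mid Z=z]=\sum_{k\in U_i}b_kq_k(z)
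$$

are injective functions of $h_{U_i}$ and $z_{R_i}$, respectively.

*Step 3: Attach the other latent variables.* Let $H_{U^c}$ be uniform and independent of $(H_U,Z,Y)$. Choose injective functions $c_j:\{0,1\}^{A_j\setminus U}\to(0,1/2)$. Choose $\varepsilon\in(0,1/2)$ smaller than every gap between two values of any one $c_j$. Given all the preceding variables, draw independently

$$
X_j\sim\mathrm{Ber}\big(c_j(H_{A_j\setminus U})+\varepsilon Y_j\big).
$$

Given $H=(H_U,H_{U^c})$, the $X_j$ are independent with means $c_j(h_{A_j\setminus U})+\varepsilon\,\mathbb E[Y_j\mid H_U=h_U]$. By Step 2 and the choice of $\varepsilon$, this mean is an injective function of $h_{A_j}$. So $(X,H)$ is a BLCM with graph $\Gamma$ and a complete latent DAG.

In the same way, $X$ and $\tilde H=(Z,H_{U^c})$ form a BLCM with $K$ latent variables. The parents of $X_j$ are $H_{A_j\setminus U}$, together with $Z_j$ if $j\in R$, or $Z_{R_j}$ if $j\in I$. In particular, no column is zero.

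Fix $j\in R$. In the second model, some conditional mean of $X_j$ equals a value of $c_j$. In the first model none does, because $0<\varphi<1$. The two models are therefore inequivalent.

Finally, if every latent variable has a pure child, then $\alpha(U)=|U|$ and (3) becomes (2). ∎

### C.3 Proof of Theorem 3

**Lemma 3.** *If every latent variable has a pure child, and $\Gamma$ satisfies (2) and condition (b) of Theorem 3, then $\Gamma$ is double triangular.*

Theorem 2 shows that (2) is necessary. Conversely, assume (2). Then $\Gamma$ is double triangular, by hypothesis in case (a) and by Lemma 3 in case (b). The pure children give the subset condition, so Corollary 1 shows that $\Gamma$ is identifying. ∎

### C.4 Proof of Theorem 4

For $J<\tau$, either some column is zero or Theorem 2 applies with $|U|=1$. It remains to treat $J\ge\tau$.

*Step 0: Notations.* Let $\lambda=\log K$ and $p=\Pr(k\in A_j)\in[1/K,d/K]$. For $k\ne l$ we have $\Pr(k,l\in A_j)\le d^2/K^2$. Set

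$$
J_0=\lceil0.1\lambda/p\rceil,\quad J_1=\lceil0.9\lambda/p\rceil,\quad J_2=\lceil2\lambda/p\rceil\le3K\lambda,\quad s_0=K/\lambda^4 .
$$

Rows $j\le J_0$ are *early*, and rows $J_0<j\le J_1$ are *middle*. A latent variable is *light* if it has fewer than $5d+2$ middle children, and *heavy* otherwise. Two latent variables are *adjacent* if they share a child among the first $J_2$ rows. Independently give each early row a uniform color in $\{1,2\}$ and a uniform nonempty mark $D_j\subseteq A_j$.

We use the following bound. For fixed $a>0$ and $b$, if $q=O(1/K)$ and $nq=(a+o(1))\lambda$, then

$$
\Pr(\mathrm{Bin}(n,q)\le b)\le\sum_{i\le b}(nq)^ie^{-(n-b)q}=K^{-a+o(1)}. \tag{5}
$$

*Step 1: Four events hold with probability tending to one.*

**(E1)** *$J_1<\tau\le J_2$.*

The upper bound follows from (5) with $a=2$ and a union bound. The number of zero columns of $\Gamma^{(J_1)}$ has mean $K(1-p)^{J_1}=K^{0.1+o(1)}$. Two given columns are both zero with probability $(1-2p+O(K^{-2}))^{J_1}=(1+o(1))(1-p)^{2J_1}$. Chebyshev's inequality gives the lower bound.

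**(E2)** *For every $\Delta$ with $1\le|\Delta|\le s_0$, fewer than $3|\Delta|/2$ of the first $J_2$ rows have two or more parents in $\Delta$.*

For $|\Delta|=s$, a row has this property with probability $q\le s^2d^2/K^2$. Apply $\Pr(\mathrm{Bin}(n,q)\ge t)\le(enq/t)^t$ with $t=\lceil3s/2\rceil$. For large $K$, the probability that some set of size $s$ fails is at most

$$
\Big(\frac{eK}{s}\Big)^s\Big(\frac{2ed^2\lambda s}{K}\Big)^{3s/2}\le\big(C_d\,\lambda^{-1/2}\big)^s,
$$

where $C_d$ depends only on $d$. The sum over $s\ge1$ tends to zero.

**(E3)** *At most $\sqrt K$ latent variables are light. No two light variables are adjacent, or adjacent to a common latent variable.*

By (5), the expected number of light variables is at most $K^{0.2+o(1)}$, so Markov's inequality gives the first claim.

For the second, fix $k\ne l$. A violation has a witness: either one row containing $k$ and $l$, or a third variable $u$ and two distinct rows containing $\{k,u\}$ and $\{l,u\}$. The probabilities of all possible witnesses sum to at most

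$$
J_2d^2/K^2+KJ_2^2d^4/K^4=K^{-1+o(1)}.
$$

The middle rows outside a given witness are independent of it, and each meets $\{k,l\}$ with probability $(2+o(1))p$. If $k$ and $l$ are both light, at most $10d+2$ of these rows do so. By (5), this has probability at most $K^{-1.6+o(1)}$. Summing over pairs gives $K^{-0.6+o(1)}\to0$.

**(E4)** *Every $\Delta$ with $|\Delta|>s_0$ is detected by more than $3\sqrt K$ early rows of each color.*

Fix a color and a set $\Delta$ of size $s$. Each early row independently has this color and detects $\Delta$ with probability at least $2^{-d-1}s/K$. The expected number of such rows is at least $cs\lambda$, where $c=2^{-d-1}/(10d)$. By Chernoff's bound, there are fewer than $cs\lambda/2$ with probability at most $e^{-cs\lambda/8}$. There are at most $(e\lambda^4)^s$ sets of size $s>s_0$, so the union bound tends to zero. Finally, $cs_0\lambda/2>3\sqrt K$ for large $K$.

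*Step 2: Assign rows to latent variables.* Assume (E1)–(E4). By (E2) with $|\Delta|=2$, two latent variables share at most two of the first $\tau$ rows. Each has at least three children among these rows, so the subset condition holds for all $J\ge\tau$.

Assign to each light variable three of its children among the first $\tau$ rows. By (E3), no row is assigned twice. A heavy variable is adjacent to at most one light variable, so it still has at least $5d$ unassigned middle children. Each row has at most $d$ parents, so any $r$ heavy variables have at least $5r$ such children. By Hall's theorem, we can assign five of them to each heavy variable without repetition.

A row assigned to $k$ receives the mark $\{k\}$, and loses any earlier color and mark. Each light variable gives one of its rows color 1 and another color 2. Each heavy variable gives two of its rows color 1 and two color 2. Every latent variable thus keeps one uncolored row. Unassigned early rows keep their random colors and marks. Let $S_a$ be the set of rows of color $a$.

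*Step 3: Each $S_a$ isolates $[K]$.* At most $3\sqrt K$ early rows were assigned, so (E4) shows that $S_a$ detects every $\Delta$ with $|\Delta|>s_0$.

Suppose that $S_a$ fails to detect a nonempty $\Delta$ with $|\Delta|\le s_0$. Let $\Delta$ have $x$ heavy and $y$ light members. Each of the $2x+y$ rows of color $a$ assigned to these members must have a second parent in $\Delta$. In particular, every light member is adjacent to another member. By (E3), that member is heavy and is adjacent to no other light variable. Hence $y\le x$, so $2x+y\ge3|\Delta|/2$. This contradicts (E2).

The uncolored assigned rows give a spare child for every nonempty $U$. By $(\ast)$, $\Gamma^{(J)}$ is doubly isolating for all $J\ge\tau$, and Theorem 1 completes the proof. ∎

### C.5 Proof of Theorem 5

We first establish the conclusion of Lemma 1 for $S=\bigcup_{k\in U}T(k)$, where $T$ is a triangular system. Fix a subcube $F\subseteq\prod_k[m_k]$ with free set $U$, and fix $h\in F$.

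For each $k\in U$ there is a bounded function $\psi_k(X_{T(k)})$ with mean one under $h$ and mean zero under every configuration that differs from $h$ only at $k$. In case (i), match the rows of $T(k)$ with the $m_k-1$ such configurations, and multiply the corresponding factors as in (6) below. In case (ii), call the conditional laws $\mu_1,\dots,\mu_{m_k}$. By linear independence, the vectors $(\mu_a(C))_a$ span $\mathbb R^{m_k}$ as $C$ ranges over measurable sets. A linear combination of indicators therefore has the required means.

Put $f_h=\prod_{k\in U}\psi_k$, which has mean one under $h$. For $h'\in F\setminus\{h\}$, let $k$ be the first coordinate, in the order of the system, at which $h'$ and $h$ differ. The rows of $T(k)$ have no later parent, so $\psi_k$ has mean zero under $h'$. By conditional independence, so does $f_h$.

The assumed inequality gives each $U$ a spare child, so Step 1 of Appendix C.1 applies unchanged and yields a bijection $\sigma$ between the two latent spaces. In Step 2, the number of connected components is now $\prod_{k\in B_T}m_k$. After taking logarithms, the same downward induction shows that $\prod_{k:\,\mathrm{ch}(k)=C}m_k$ agrees between the models for every nonempty $C$. Neither model has repeated columns, so their columns and cardinalities match. As in Step 3, $\sigma$ then maps the level sets of each coordinate to those of the matching coordinate. ∎

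## D Proof of lemmas

*Proof of Lemma 1.* For $j\in S$, let $h^{(j)}$ be $h$ with the coordinates in $D_j$ flipped. Since $\emptyset\ne D_j\subseteq A_j$, Assumption 2(b) gives a measurable set $C_j$ with $\mathbb P_{j,h}(C_j)\ne\mathbb P_{j,h^{(j)}}(C_j)$. Define

$$
f_h=\prod_{j\in S}\frac{\mathbf 1\{X_j\in C_j\}-\mathbb P_{j,h^{(j)}}(C_j)}{\mathbb P_{j,h}(C_j)-\mathbb P_{j,h^{(j)}}(C_j)} . \tag{6}
$$

The factors are independent given $H$, and each has mean one under $h$. Let $h'\in F\setminus\{h\}$ differ from $h$ exactly on $\Delta\subseteq U$. If $j$ detects $\Delta$, then $h'$ agrees with $h^{(j)}$ on $A_j$. The $j$th factor therefore has mean zero under $h'$. ∎

*Proof of Lemma 2.* Define $n\times L$ matrices by $M_{i\ell}=Q_\ell f_i$ and $N_{i\ell}=Q_\ell g_i$. Let $\Pi=\mathrm{diag}(\pi_i)$ and $W=\mathrm{diag}(w_\ell)$. Integrating $f_ig_{i'}$ in (4) gives

$$
\Pi=MWN^\top .
$$

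Hence $L=n$, and $M$ and $N$ are invertible.

For measurable $C\subseteq\mathcal X_j$, let $E_C=\mathrm{diag}(P_i^j(C))$ and $\tilde E_C=\mathrm{diag}(Q_\ell^j(C))$. Integrating $f_ig_{i'}\mathbf 1\{X_j\in C\}$ gives $E_C\Pi=M\tilde E_CWN^\top$, and therefore $E_CM=M\tilde E_C$. As $C$ is arbitrary, $M_{i\ell}=0$ unless $P_i^j=Q_\ell^j$. By symmetry the same holds for $N$.

Thus $M$ and $N$ are block diagonal, with blocks $M_\mu,N_\mu$ indexed by $I_\mu\times L_\mu$. Invertibility forces $|I_\mu|=|L_\mu|$. On each block we have $\Pi_\mu=M_\mu W_\mu N_\mu^\top$, that is,

$$
N_\mu^\top\Pi_\mu^{-1}M_\mu=W_\mu^{-1}. \tag{7}
$$

Write $P_i=P_i'\otimes P_i''$ and $Q_\ell=Q_\ell'\otimes Q_\ell''$, where the first factor is the marginal on $S_1$ and the second is the marginal on all other coordinates. In (4), integrate $g_i$ over the second factor, or $f_i$ over the first. For $i\in I_\mu$ this gives

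$$
\pi_iP_i'=\sum_{\ell\in L_\mu}w_\ell N_{i\ell}\,Q_\ell',\qquad \pi_iP_i''=\sum_{m\in L_\mu}w_mM_{im}\,Q_m'' .
$$

Combining these with (7),

$$
\sum_{i\in I_\mu}\pi_iP_i'\otimes P_i''=\sum_{\ell,m\in L_\mu}w_\ell w_m\big(N_\mu^\top\Pi_\mu^{-1}M_\mu\big)_{\ell m}\,Q_\ell'\otimes Q_m''=\sum_{\ell\in L_\mu}w_\ell Q_\ell .\qquad ∎
$$

*Proof of Lemma 3.* Call a digraph *two-colorable* if its vertices can be partitioned into two sets that induce acyclic subdigraphs. A *symmetric cycle* is an undirected cycle with each edge replaced by two opposite arcs. We use the following case of the directed Brooks theorem (Mohar, 2010; Harutyunyan and Mohar, 2011; see Aboulker and Aubian, 2023, Theorem 1.2).

> A connected digraph without loops or parallel arcs, in which all in-degrees and out-degrees equal two, is two-colorable unless it is a symmetric cycle of odd length.

Set aside one pure child per latent variable. By (2), each $U$ has more than $|U|$ remaining children. Hall's theorem gives distinct remaining rows $s(1),\dots,s(K)$ with $k\in A_{s(k)}$. Form a digraph on $[K]$ with arcs $k\to l$ for $l\in A_{s(k)}\setminus\{k\}$. Its out-degrees are at most two.

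We first remove all symmetric odd cycles. No arc leaves such a cycle, so distinct ones are vertex-disjoint. On a symmetric odd cycle $k_1,\dots,k_n$, the row $s(k_i)$ has parents $k_{i-1},k_i,k_{i+1}$, with indices modulo $n$. Condition (b) excludes $n=3$, so $n\ge5$.

On every such cycle, reassign to $k_i$ the row previously assigned to $k_{i+1}$. The arcs out of $k_i$ now go to $k_{i+1}$ and $k_{i+2}$. Since $n\ge5$, none of these arcs has an opposite arc, so no $k_i$ lies on a symmetric cycle. The arcs out of all other vertices are unchanged. Hence the new digraph has no symmetric odd cycle.

Suppose the new digraph is not two-colorable, and take a minimal induced subdigraph that is not. It is connected. If one of its vertices had in-degree or out-degree at most one, we could color the rest and give that vertex a color absent from its in-neighbors or out-neighbors, respectively. So all out-degrees equal two and all in-degrees are at least two. Counting arcs shows that all in-degrees equal two. This contradicts the directed Brooks theorem.

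Let $[K]=V_1\sqcup V_2$ be a two-coloring. Order $V_2$ first, and then order $V_1$ so that each vertex follows its out-neighbors in $V_1$. The set-aside pure children of $V_2$, together with the rows $s(k)$ for $k\in V_1$, form a triangular block. Exchanging the roles of $V_1$ and $V_2$ gives a second block, disjoint from the first. ∎
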